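# Trading Faces for Time: Learning $k$-Face Polytopes on the Boolean Cube in Time $2^{O(\sqrt{d\log d\log k})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Convex Polytope Machine (CPM) with enough faces can be trained by assigning a few random positive instances to each face and solving one linear SVM per assignment. On the grid $\{0,\dots,q-1\}^d$, under any distribution and with noiseless labels, this learns every polytope with $k$ faces to error $\varepsilon$ in time $\exp(O(\sqrt{d\ln(qd)\ln k}))\,\mathrm{poly}(k/\varepsilon)$. No margin and no bound on the weights are needed. In particular, intersections of polynomially many arbitrary halfspaces on the Boolean cube are PAC learnable in time $2^{O(\sqrt d\log d)}\mathrm{poly}(1/\varepsilon)$. For $(qd)^5\le k\le q^{d/8}$, we prove a statistical query lower bound that matches the exponent up to a constant when $q\ge d$, and up to $O(\sqrt{\log d})$ on the cube.

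For real data in the unit ball with margin $\gamma$, a second rule learns a polytope in time $k^{O(1/\gamma)}\mathrm{poly}(d/\varepsilon)$. Earlier dimension-free learners with polytope output had $1/\gamma^2$ in the exponent. For small $\gamma$ and $k\ge\gamma^{-4}$, our exponent is optimal among training methods that see the negative class only through SVM calls.

## 1 Introduction

A convex polytope is among the simplest non-linear classifiers, yet the cost of fitting one to separable data is poorly understood. Kantchelian *et al.* [1] observe that the task splits in two: decide which face is responsible for each positive instance, then train each face as a linear SVM against all the negatives. Only the first step is non-convex, and their Convex Polytope Machine handles it heuristically. They treat the number of faces $K$ and the number of training steps $T$ as budgets, and find in experiments that raising either one helps.

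We ask how large these budgets must be for training to succeed, with $T$ now counting SVM sub-problems. If some polytope with $k$ faces separates the data, then, apart from lower-order factors in $K$ and $T$, it suffices that

$$\ln K\cdot\ln\frac TK\;\approx\;\begin{cases} d\,\ln(qd)\,\ln k & \text{for data on a grid of side } q,\\[2pt] \gamma^{-2}\ln^2 k & \text{for data with margin } \gamma .\end{cases}$$

The first line is our main result. On the Boolean cube it gives time $2^{O(\sqrt d\log d)}$ for polynomially many faces with arbitrary weights. To our knowledge, no $2^{o(d)}$ algorithm was known once $k\ge d^2$.

The underlying fact is that halfspaces on a grid generalize from far fewer points than their VC dimension. Draw $M$ points from any distribution on the cube, with $M$ near $\sqrt d$. With probability at least $1/2$, *every* halfspace containing them has mass at least $2^{-O(\sqrt d\log d)}$. A union bound over the $2^{\Theta(d^2)}$ halfspaces cannot show this, so we take a union bound over the possible values of the sum of the points. Since $M$ random positives share a true face with probability at least $k^{-M}$, repeated random assignment keeps producing useful faces.

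Section 2 reviews earlier work. Section 3 states the guarantees, Section 4 gives the algorithm, and Section 5 compares it with lower bounds. The appendix holds all proofs.

## 2 Related Work

Sherstov shows that an intersection of two halfspaces on the cube can have threshold degree $\Omega(d)$, so polynomial threshold learners need exponential time [2]. Alman *et al.* learn any function of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$ [3], and Lu obtains $2^{O(\sqrt d)}$ for an intersection of two [4]. These algorithms accept high-precision inputs, so our result does not subsume them, but they apply only to very small $k$. Esfandiari and Hajiaghayi learn formulas of $d^{2-\beta}$ halfspaces on the cube, even agnostically, in time $2^{O(d/\log\log d)}$ [5].

The closest work is that of Patel and Vempala, who learn $k$ faces with margin $\gamma$ in time $\exp(O(\sqrt{d\log(1/\gamma)\log k}))$, up to polynomial factors [6]. They guess a few points cut off by one face, sample a random consistent halfspace, and cover the outer class with such halfspaces. We take the guessing step and the covering scheme from them. Their analysis compares volumes and therefore needs a margin. On the cube the margin can be $2^{-\Theta(d\log d)}$ [7], in which case their bound exceeds $2^d$.

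For large margins in unbounded dimension, Gottlieb *et al.* greedily separate $n$ points with $O(k\log n)$ faces in time $n^{O(\gamma^{-2}\log(1/\gamma))}$ [8]. Klivans and Servedio achieve an exponent of order $\gamma^{-1/2}$ up to logarithms [9], and Goel and Klivans achieve time $\mathrm{poly}(d,k^{O(1/\gamma)})$ [10]. Neither of these two algorithms outputs a polytope.

On the negative side, Klivans and Sherstov prove a statistical query lower bound of $2^{\tilde\Omega(\sqrt d)}$ for $\sqrt d$ halfspaces [11]. Tiegel gives further bounds through polynomial feature maps [12].

We add three things: 1) the square-root exponent for many faces on a grid, with no margin; 2) the exponent $1/\gamma$ with polytope output, at the price of more faces than in [8]; and 3) lower bounds that track the dependence on $k$, $q$ and $\gamma$.

## 3 Many-Faced Convex Polytopes

### 3.1 Setting and Notation

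A dataset consists of non-empty finite multisets $\mathcal D^+,\mathcal D^-\subset\mathbb R^d$. We write $n=|\mathcal D^+|$ and $[q]=\{0,\dots,q-1\}$, and assume $k,q\ge2$.

A *face* is a pair $(w,b)$ with $\|w\|=1$. A *polytope* is a list of faces, and it need not be bounded. It labels $x$ positive if $\langle w,x\rangle>b$ for some face, and negative otherwise. As in [1], the negative class is the enclosed one.

A dataset is *$k$-separable* if a polytope with at most $k$ faces labels it correctly. The polytope has *margin* $\gamma$ if every negative satisfies $\langle w,x\rangle\le b-\gamma$ for all faces, and every positive satisfies $\langle w,x\rangle\ge b+\gamma$ for some face. We reserve $K$ for the number of faces in the output.

For a finite non-empty $A\subset\mathbb R^d$, the call $\mathrm{SVM}(A)$ returns the maximum-margin face that labels $A$ positive and $\mathcal D^-$ negative. It fails if the two convex hulls meet.

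### 3.2 Polytopes on a Grid

**Theorem 1.** *Suppose the dataset is $k$-separable and $\mathcal D^+\subset[q]^d$. For every integer $M\ge1$, Algorithm 1 with the rule RANDOM returns a separating polytope with at most*

$$K=2kM\,(qM)^{d/M}\ln(en)$$

*faces. Its expected number of SVM calls is at most $2k^MK$.*

The weights of the true faces and the negative instances may be arbitrary real vectors. The proof does not use the maximum-margin property, so any linear programming solver can replace the SVM.

### 3.3 Polytopes with a Margin

**Theorem 2.** *Suppose the dataset lies in the unit ball and is $k$-separable with margin $\gamma\in(0,1]$. For every $t>0$, Algorithm 1 with the rule CENTROID returns a separating polytope with margin $\gamma/4$ and at most*

$$K=16(4k)^3\gamma^{-1}e^{t}\ln(en)$$

*faces. Its expected number of SVM calls is at most*

$$(4k)^2\exp\Big(\frac{\ln^2(4k)}{\gamma^2t}\Big)\,K .$$

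Neither bound involves the dimension.

### 3.4 Balancing the Budgets, Generalization

In both theorems $K$ grows only logarithmically with the sample size. The output therefore generalizes once the sample is large enough.

**Theorem 3.** *Let examples be drawn independently from an arbitrary distribution and labeled by a polytope with at most $k$ faces. With probability at least $0.9$, a polytope with error at most $\varepsilon$ can be found:*

*(a) in time $\exp\big(O(\sqrt{d\ln(qd)\ln k})\big)\,\mathrm{poly}(k/\varepsilon)$, if the distribution is supported on $[q]^d$;*

*(b) in time $k^{O(1/\gamma)}\,\mathrm{poly}(d/\varepsilon)$, if it is supported on the unit ball and the target has margin $\gamma$ on its support.*

The learner is given $k$, and $q$ or $\gamma$. Part (b) counts real arithmetic operations, including elementary functions and Gaussian draws.

## 4 Assignment-based Learning

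Algorithm 1 adds faces one at a time. It proposes a target $A$ from the positives not yet covered, trains a face on it, and keeps the face if it covers a $\delta$ fraction of them. The proofs specify $\rho$ and $\delta$.

**Algorithm 1** Covering by trained faces.

```
function COVER(D+, D-, PROPOSE, ρ, δ)
    U ← D+,  P ← empty list
    while U is not empty do
        (u, c) ← SVM(PROPOSE(U))
        if the call succeeded with margin greater than ρ then
            C ← { x in U : <u, x> > c + ρ }
            if |C| ≥ δ|U| then
                append (u, c) to P
                U ← U \ C
    return P
```

**The rule RANDOM** returns $M$ independent uniform draws from $U$. The danger is that the trained face cuts off these points and almost nothing else. On a grid this is unlikely.

**Lemma 4.** *Let $x_1,\dots,x_M$ be independent draws from a distribution $Q$ on $[q]^d$, and let $\eta>0$. The probability that some open halfspace $H$ with $Q(H)\le\eta$ contains all the draws is at most $M!\,(qM)^d\,\eta^M$.*

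The idea is to reveal the sum of the draws first. If their average lies in a halfspace of small mass, we can name such a halfspace from the average alone, and it must contain one of the draws. We remove that draw, update the sum, and repeat. The sum is paid for once, while each draw contributes a factor $\eta$. The argument is in the spirit of the classical counting bound for sets with distinct $M$-fold sums, and of encoding proofs such as [13].

Some discreteness is necessary in Lemma 4. Any $\lfloor d/2\rfloor$ points of a finite subset of the moment curve can be cut off from all the others.

**The rule CENTROID** handles real data by proposing a single point, the mean of a well-spread distribution on $U$. Let $Q$ be uniform on $U$, and put $\tau=\sqrt t$ and $\Lambda=(4k)^3e^t$.

1. Draw $x_0\sim Q$ and $G\sim N(0,I_d)$, and set $v=\tau x_0+G$.
2. Put $\phi_v(x)=\exp(\tau\langle v,x\rangle-\tau^2\|x\|^2/2)$.
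3. Put $p_v(x)=Q(x)\min\{\Lambda,\lambda\phi_v(x)\}$, with $\lambda>0$ chosen so that $p_v$ sums to one.
4. Return the point $m(v)=\sum_x p_v(x)\,x$.

Without the cap, $p_v$ would be the posterior of $x_0$ given $v$, as in stochastic localization [14]. The cap is the entropic projection used in smooth boosting [15]. It ensures that a face clearing $m(v)$ by a margin covers many instances.

**Lemma 5.** *Let $U$ lie in the unit ball, and let $(w,b)$ be a face with $Q(\langle w,x\rangle\ge b+\gamma)\ge1/k$. Then*

$$\Pr\big[\langle w,m(v)\rangle\ge b\big]\ \ge\ (4k)^{-2}\exp\Big(-\frac{\ln^2(4k)}{\gamma^2t}\Big).$$

## 5 Lower Bounds

We compare the two guarantees with unconditional lower bounds. Each holds in a restricted model of computation.

### 5.1 Statistical Queries

A statistical query learner [16] submits functions of a labeled example with values in $[-1,1]$. It receives their expectations up to an additive tolerance $\theta$, and it may output any classifier.

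**Theorem 6.** *Let $(qd)^5\le k\le q^{d/8}$. There is a distribution on $[q]^d$ with the following property. If a statistical query learner makes $T$ queries of tolerance $\theta$, and for every target with at most $k$ faces reaches error at most $1/4$ with probability at least $1/2$, then*

$$T/\theta^2+36\ \ge\ \tfrac12\exp\Big(\tfrac1{60}\sqrt{d\ln q\ln k}\Big).$$

In this range the factor $\mathrm{poly}(k)$ in Theorem 3(a) is absorbed by the exponential. The two exponents thus agree up to a constant when $q\ge d$, and up to $O(\sqrt{\log d})$ on the cube. Our algorithm reads examples directly, so the comparison is between its running time and the cost of the best statistical query learner. The proof combines quadratic features, as in [11, 12], with the orthogonality argument of [17].

It matters that the target encloses one class. The double-sided classifier of [1] compares two maxima of affine functions. For $s=\sum_{i\in S}x_i$ on the cube, the maximum of $2cs-c^2$ over odd $c\in\{0,\dots,d\}$ exceeds the maximum over even $c$ exactly when $s$ is odd. Double-sided targets with $d+1$ affine pieces therefore include all parities, which have statistical query complexity $2^{\Omega(d)}$ [16].

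### 5.2 SVM Calls

An *SVM-based method* sees $\mathcal D^+$ and has unlimited computation and randomness. It learns about $\mathcal D^-$ only through calls $\mathrm{SVM}(A)$, with $A$ chosen freely and adaptively. This model contains Algorithm 1, as well as alternation between reassigning positives and retraining hard-margin faces. It does not contain the stochastic gradient method of [1], which reads individual negatives.

**Theorem 7.** *There is an absolute constant $c_0>0$ such that the following holds for $\gamma\le1/40$, $k\ge\gamma^{-4}$ and $K\ge2$. Consider datasets in the unit ball, of any dimension, that have at most $2^k$ positives and are $k$-separable with margin $\gamma$. Suppose an SVM-based method makes at most $T$ calls and, on each such dataset, returns a separating polytope with at most $K$ faces with probability at least $1/2$. Then*

$$T+1\ \ge\ k^{-2}\exp\Big(\frac{c_0\ln^2k}{\gamma^2\ln K}\Big).$$

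On these datasets, Theorem 2 with $\ln k\le t\le\gamma^{-1}\ln k$ gives $\ln K=O(t)$ and $\ln T=O(\gamma^{-2}t^{-1}\ln^2k)$. For sufficiently small $\gamma$, the trade-off is therefore optimal up to constants in the exponents throughout this range. In particular, the least possible value of $\max\{K,T\}$ in this model is $k^{\Theta(1/\gamma)}$.

## 6 Conclusion

On separable data, extra faces provably shorten the search for an assignment in the CPM. On a grid, random assignment already learns polytopes with arbitrary weights, with exponent $O(\sqrt{d\ln(qd)\ln k})$. With a margin, noisy centroids give exponent $O(\gamma^{-1}\ln k)$. We do not know whether a square-root exponent holds for many faces when the data have neither a margin nor bounded precision. Our analysis also does not cover label noise.

## Appendix

### A Proof of Lemma 4

Call an open halfspace *light* if its $Q$-mass is at most $\eta$. For each $z\in\mathbb R^d$, fix a light halfspace $H(z)$ containing $z$, and put $H(z)=\emptyset$ if there is none. These choices are made before the sample is drawn.

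Fix a vector $S\in\{0,\dots,M(q-1)\}^d$ and a permutation $\sigma$ of $\{1,\dots,M\}$. Define

$$z_j=\frac{S-\sum_{i<j}x_{\sigma(i)}}{M-j+1},\qquad j=1,\dots,M.$$

Let $E_{S,\sigma}$ be the event that $x_{\sigma(j)}\in H(z_j)$ for every $j$. This event does not require $S$ to be the sum of the draws. The point $z_j$ depends only on $x_{\sigma(1)},\dots,x_{\sigma(j-1)}$, and $x_{\sigma(j)}$ is independent of these. Each condition thus holds with conditional probability at most $\eta$, so

$$\Pr[E_{S,\sigma}]\le\eta^M.$$

Now suppose a light halfspace $H$ contains all the draws. Take $S=\sum_ix_i$, and construct $\sigma$ inductively. Given $\sigma(1),\dots,\sigma(j-1)$, the point $z_j$ is the average of the draws whose indices are still unused. It lies in $H$ by convexity, so $H(z_j)$ is a halfspace containing $z_j$. The complement of $H(z_j)$ is convex, so $H(z_j)$ contains at least one of the averaged draws. Let $\sigma(j)$ be its index. For the resulting pair $(S,\sigma)$, the event $E_{S,\sigma}$ occurs.

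There are at most $(qM)^d\,M!$ pairs, and a union bound completes the proof. ∎

### B Proof of Theorem 1

We first record a property of Algorithm 1 that holds for either rule. Every accepted face has all the negatives more than $\rho$ below it. Every positive is removed by a face that it exceeds by more than $\rho$. The output therefore separates the data with margin $\rho$.

After $j$ acceptances we have $|U|\le ne^{-\delta j}$. So if every iteration accepts with conditional probability at least $\pi$, then

$$\#\text{faces}\le\delta^{-1}\ln(en),\qquad \mathbb E[\#\text{calls}]\le\pi^{-1}\delta^{-1}\ln(en).\tag{1}$$

For Theorem 1, put $\eta=(qM)^{-d/M}/(2M)$, $\rho=0$ and $\delta=\eta/k$. In any iteration, some face of the true polytope cuts off a part $F$ of $U$ with $|F|\ge|U|/k$. With probability at least $k^{-M}$, all $M$ draws lie in $F$. Condition on this event.

The draws are then independent and uniform on $F$. The SVM call succeeds with positive margin, because the true face separates the draws from the finite set $\mathcal D^-$.

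Apply Lemma 4 with $Q$ uniform on $F$. Its bound equals $M!/(2M)^M\le1/2$. Hence, with conditional probability at least $1/2$, every open halfspace containing the draws contains more than $\eta|F|\ge\delta|U|$ points of $F$. This includes the halfspace returned by the SVM, which is then accepted. Now use (1) with $\pi=k^{-M}/2$. ∎

### C Proof of Lemma 5

We use one fact about Gaussian shifts. If $\xi$ is independent of $G\sim N(0,I_d)$, then for every measurable $\mathcal E$ and every vector $h$,

$$\Pr[\xi+G\in\mathcal E+h]\ \ge\ e^{-\|h\|^2}\,\Pr[\xi+G\in\mathcal E]^2.\tag{2}$$

Indeed, $\Pr[\xi+G\in\mathcal E]=\mathbb E\big[\mathbf 1_{\mathcal E+h}(\xi+G)\,e^{\langle h,G\rangle-\|h\|^2/2}\big]$. The exponential factor has second moment $e^{\|h\|^2}$, so Cauchy–Schwarz gives (2).

**Step 1: a set of good observations.** Let $Z(v)=\sum_xQ(x)\phi_v(x)$. This is the density of $v$ with respect to $N(0,I_d)$, and the posterior of $x_0$ given $v$ is $Q_v=Q\phi_v/Z(v)$. Define

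$$F_v=\{x\in U:\ \langle w,x\rangle\ge b+\gamma,\ \ \phi_v(x)\le(4k)^2e^tZ(v)\}.$$

Because $Z$ is the density of $v$ with respect to a probability measure, $\Pr[Z(v)<1/(4k)]\le1/(4k)$.

Also $\phi_v(x_0)=\exp(\tau\langle G,x_0\rangle+\tau^2\|x_0\|^2/2)$ has mean at most $e^t$. By Markov's inequality, it exceeds $4ke^t$ with probability at most $1/(4k)$. Therefore

$$\mathbb E\,Q_v(F_v)=\Pr[x_0\in F_v]\ \ge\ \frac1k-\frac2{4k}=\frac1{2k}.$$

It follows that the set $\mathcal E=\{v:Q_v(F_v)\ge1/(4k)\}$ has probability at least $1/(4k)$.

**Step 2: shifting a good observation.** For any $v'$, the distribution $p_{v'}$ maximizes the concave function

$$J_{v'}(p)=\mathbb E_p\ln\phi_{v'}(x)-\mathrm{KL}(p\,\|\,Q)$$

over distributions with $p\le\Lambda Q$. This holds because the formula defining $p_{v'}$ satisfies the Karush–Kuhn–Tucker conditions.

Let $v\in\mathcal E$, $s=\ln(4k)/(\gamma\tau)$ and $v'=v+sw$. Then

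$$J_{v'}(p)=\tau s\,\mathbb E_p\langle w,x\rangle-\mathrm{KL}(p\,\|\,Q_v)+\ln Z(v).$$

Let $p^*$ be $Q_v$ conditioned on $F_v$. It satisfies $p^*\le4k\cdot(4k)^2e^t\,Q=\Lambda Q$ and $\mathrm{KL}(p^*\|Q_v)\le\ln(4k)$. Since $J_{v'}(p_{v'})\ge J_{v'}(p^*)$ and the divergence is non-negative,

$$\tau s\,\langle w,m(v')\rangle\ \ge\ \tau s(b+\gamma)-\ln(4k)\ =\ \tau s\,b.$$

Thus $\langle w,m(\cdot)\rangle\ge b$ on all of $\mathcal E+sw$. By (2), this set has probability at least $e^{-s^2}(4k)^{-2}$. ∎

### D Proof of Theorem 2

Put $\rho=\gamma/4$ and $\delta=\gamma/(16\Lambda)$. In any iteration, some true face $(w,b)$ satisfies the hypothesis of Lemma 5. Suppose that $\langle w,m(v)\rangle\ge b$.

All negatives satisfy $\langle w,x\rangle\le b-\gamma$, so the SVM returns a face $(u,c)$ with margin at least $\gamma/2$. We use only that its margin is at least $3\gamma/8$, which exceeds $\rho$.

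Some negative lies in the unit ball, so $c\ge-1$ and $\langle u,x\rangle-c\le2$ on $U$. For the set $C$ of Algorithm 1,

$$\frac{3\gamma}8\ \le\ \mathbb E_{p_v}[\langle u,x\rangle-c]\ \le\ \frac\gamma4+2p_v(C).$$

Hence $p_v(C)\ge\gamma/16$ and $Q(C)\ge p_v(C)/\Lambda\ge\delta$, so the face is accepted. Apply (1) with $\pi$ equal to the bound of Lemma 5. ∎

### E Proof of Theorem 3

We use the following result of [18]. Suppose a class realizes at most $\Pi$ labelings on any $2N$ points, and $N\ge8/\varepsilon$. Then the probability that some member is consistent with $N$ random examples and has error above $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon N/2}$.

Run Algorithm 1 on $N=\lceil(C_1d/(\delta\varepsilon))^2\rceil$ examples, where $C_1$ is a large absolute constant. If only one label appears, output a polytope that is constant on the domain.

By (1), the output has at most $K=\delta^{-1}\ln(eN)$ faces. Halfspaces have VC dimension $d+1$, so Sauer's lemma gives

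$$\ln\Pi\le(d+1)K\ln(2N+1)=O(d\sqrt N/\delta)=O(\varepsilon N/C_1).$$

For large $C_1$, the probability of returning a polytope with error above $\varepsilon$ is at most $0.05$. Stopping after 20 times the bound (1) on the expected number of calls loses at most another $0.05$.

(a) Let $\Delta=\sqrt{d\ln(qd)\ln k}$ and $M=\lceil\Delta/\ln k\rceil$. Then $k^M\le ke^\Delta$. Also $M\le1+d\sqrt q\le(qd)^2$, so

$$(qM)^{d/M}\le\exp\big(3d\ln(qd)/M\big)\le e^{3\Delta}.$$

Each call can be answered by a linear program in time $\mathrm{poly}(N,M,d,\log q)$. Since $M$, $d$ and $\log q$ are all $O(\Delta^2)$, the total time is $e^{O(\Delta)}\mathrm{poly}(k/\varepsilon)$.

(b) Take $t=\ln(4k)/\gamma$. Then $1/\delta$ and $1/\pi$ are both $k^{O(1/\gamma)}$. Appendix D needs only a face of margin $3\gamma/8$ when the optimum is at least $\gamma/2$. To find one, maximize the concave 2-Lipschitz function $u\mapsto\min_{y\in\mathcal D^-}\langle u,m(v)-y\rangle$ over the unit ball to additive error $\gamma/4$. Then normalize $u$ and place the threshold midway. Projected subgradient ascent does this in $O(\gamma^{-2})$ steps, each of cost $O(Nd)$. ∎

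### F Proof of Theorem 6

**The distribution.** Let $L=\ln(qd)$, and choose a prime $p$ with $qd<p\le2qd$. Put

$$B=\Big\lfloor\frac{\ln k}{5L}\Big\rfloor\ge1,\qquad r=\Big\lfloor\sqrt{\frac{d\ln q}{2\ln k}}\Big\rfloor\ge2.$$

Let $z=(z_1,\dots,z_B)$ be uniform, with each block $z_i\in\{0,\dots,p-1\}^r$.

The instance $x$ lists, in base $q$, all monomials of degree one or two within each block. There are at most $2r^2B$ monomials. Each is less than $p^2\le(qd)^4$, so it fits in $\lceil4L/\ln q\rceil\le5L/\ln q$ digits. The total number of digits is at most $d$, and we pad with zeros. Every such monomial is a linear function of $x$, and $x$ determines $z$.

**The targets.** Let $\psi:\mathbb Z_p\to\{-1,1\}$ have mean $1/p$. Let $\mathcal A$ be the set of vectors $a\in\{0,\dots,p-1\}^{Br}$ with first coordinate 1. For $a\in\mathcal A$, set $f_a=\psi(\langle a,z\rangle\bmod p)$.

For each $c\in\{0,\dots,r(p-1)^2\}^B$ with $\psi(\sum_ic_i\bmod p)=1$, consider the condition

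$$\sum_{i=1}^B\big(\langle a_i,z_i\rangle-c_i\big)^2<\tfrac12,$$

where the inner products are taken over the integers. This is a linear inequality in $x$. It holds exactly when $c$ is the vector of block inner products.

Hence $f_a=1$ if and only if one of these inequalities holds. Since $r\le d$, there are at most $(rp^2)^B\le(qd)^{5B}\le k$ of them. So $f_a$ agrees with a polytope with at most $k$ faces on the support of the distribution.

Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we also have

$$\ln|\mathcal A|=(Br-1)\ln p\ \ge\ \tfrac12BrL\ \ge\ \tfrac1{60}\sqrt{d\ln q\ln k}.$$

**The queries.** Any two distinct members of $\mathcal A$ are linearly independent modulo $p$. The functions $g_a=f_a-1/p$ are therefore pairwise orthogonal, and each has norm at most 1. Bessel's inequality gives

$$\sum_{a\in\mathcal A}(\mathbb E\,hg_a)^2\le1\qquad\text{whenever }|h|\le1.\tag{3}$$

Write a query as $h_0(x)+yh_1(x)$, where $y$ is the label and $|h_1|\le1$. Its true value differs from the reference value $\mathbb Eh_0+\mathbb Eh_1/p$ by $\mathbb E\,h_1g_a$. Let the oracle return the reference value whenever the tolerance permits.

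Fix the learner's coins, and run it on reference values. By (3), for all but $T/\theta^2$ targets the true run coincides with this one.

If the output $h$ of this run has error at most $1/4$ against $f_a$, then $\mathbb E\,hg_a\ge1/2-1/p\ge1/6$. By (3), this holds for at most 36 targets. Averaging over the coins and a uniform $a$ gives $1/2\le(T/\theta^2+36)/|\mathcal A|$. ∎

### G Proof of Theorem 7

We hide the true faces as small caps removed from a ball, in the manner of oracle lower bounds for radii of convex bodies [19].

Put $d=\lfloor\ln k/(576\gamma^2)\rfloor$. The hypotheses give

$$\ln k\le d\le k^{3/4}/144,\qquad d\ge\frac{\ln k}{1152\gamma^2}.$$

It therefore suffices to prove

$$T+1\ \ge\ k^{-2}\exp\Big(\frac{d\ln k}{288\ln K}\Big).\tag{4}$$

If $\ln K>d/9$, the right side is below 1. So we may assume that $R=3\sqrt{\ln K/d}$ is at most 1.

**The dataset.** Let $\mathcal D^+=\{\pm1/\sqrt d\}^d$, which has at most $2^k$ points. Fix a finite subset $Y_0$ of the centered ball of radius $R$ that contains the origin and whose convex hull contains the centered ball of radius $R/2$. Draw $g_1,\dots,g_k\sim N(0,I_d)$ independently, put $a=\frac12\sqrt{\ln k}$, and let

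$$\mathcal D^-=\{y\in Y_0:\ \langle g_j,y\rangle\le a/2\ \text{ for all } j\}.$$

By Gaussian concentration, some $\|g_j\|$ exceeds $3\sqrt d$ with probability at most $ke^{-2d}\le1/k$.

By (2) in one dimension, $\Pr[\langle g_j,x\rangle\ge a]\ge k^{-1/4}/4$ for each positive $x$. So the probability that some positive has $\langle g_j,x\rangle<a$ for all $j$ is at most $2^d\exp(-k^{3/4}/4)\le1/4$.

With probability at least $1/2$, neither event occurs. The inequalities $\langle g_j,x\rangle>3a/4$ then separate the data with margin at least $a/(12\sqrt d)\ge\gamma$. The method thus succeeds on the random dataset with probability at least $1/4$.

**A reference run.** Fix the method's coins, and run it for at most $T$ calls with $Y_0$ as the negative class. We mark some points of $Y_0$ along the way.

For each call $\mathrm{SVM}(A)$, take a point of $\mathrm{conv}\,Y_0$ closest to $\mathrm{conv}\,A$. By Carathéodory's theorem it lies in the hull of at most $d+1$ points of $Y_0$, which we mark. If these points belong to $\mathcal D^-$, the same pair is closest when $\mathcal D^-$ replaces $Y_0$. The call then gives the same answer: the perpendicular bisector of the pair, or failure.

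Suppose the run outputs at most $K$ faces that cover $\mathcal D^+$. One face $(u,c)$ covers at least a $1/K$ fraction. Hoeffding's inequality forces $c\le\sqrt{2\ln K/d}<R/2$. This face cuts off $(R/2)u$, and hence some point of $Y_0$. Mark that point as well.

**Conclusion.** If all marked points belong to $\mathcal D^-$, the true run equals the reference run and does not succeed. There are at most $(d+1)(T+1)$ marked points, and they are independent of $g_1,\dots,g_k$. Each is missing from $\mathcal D^-$ with probability at most $k\exp(-a^2/(8R^2))$. Therefore

$$\frac14\ \le\ (d+1)(T+1)\,k\,\exp\Big(-\frac{d\ln k}{288\ln K}\Big).$$

Since $4(d+1)\le k$, this gives (4). ∎
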